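# A SHORT PROOF OF LOCAL CONVERGENCE OF THE GENERAL NEWTON METHOD AND ITS MODIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lužanin and Rapajić proved that the general Newton method and its modification converge $q$-linearly, in a weighted norm, near a nonsingular solution of a smooth system, provided that the initial residual matrices of the inner iteration have norm at most $t<1$. Their proof quotes the convergence theorem for inexact Newton methods. We give a self-contained proof from one identity and the triangle inequality, with no estimate of an inverse Jacobian. For linear convergence the Jacobian need only be continuous at the solution. The same inequality yields their two corollaries on superlinear and quadratic convergence, the latter under their Lipschitz assumption.

*Mathematics Subject Classification.* 65H10.

*Key words and phrases.* general Newton method, inexact Newton method, weighted norm, local convergence.

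## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$, and let $x^*$ solve the system

$$F(x)=0. \tag{1}$$

Our *basic assumptions* are that $F$ is differentiable near $x^*$, that $F'$ is continuous at $x^*$, and that $J=F'(x^*)$ is nonsingular. We write $\|\cdot\|$ for an arbitrary vector norm and for any matrix norm consistent with it, so that $\|Bv\|\le\|B\|\,\|v\|$. The weighted norm is

$$\|v\|_*=\|Jv\|.$$

Newton's method solves a linear system exactly at each step. Dembo, Eisenstat and Steihaug [2] asked only that

$$\|F'(x^k)(x^{k+1}-x^k)+F(x^k)\|\le\eta_k\|F(x^k)\|,\qquad \eta_k\le t<1,$$

and showed that such inexact Newton iterates converge locally and $q$-linearly in $\|\cdot\|_*$. Lužanin and Rapajić [5] obtain their main result, Theorem 3 of their paper, by verifying this condition for the two methods of Section 2 and quoting the convergence theorem. A complete proof along their route therefore includes a proof of that theorem.

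The standard arguments for it, described here from memory, all estimate $F'(x)^{-1}$.

- The proof in [2, Theorem 2.3] is the shortest complete one we know, and the closest to ours. It writes $J(x^{k+1}-x^*)$ as the matrix $I+J[F'(x^k)^{-1}-J^{-1}]$ times a sum of three vectors. It needs three local estimates, one of which comes from the perturbation lemma for inverses. It also carries the constant $\max\{\|J\|,\|J^{-1}\|\}$ in order to pass between the two norms.
- Kelley [4, Section 6.1] uses a bound on the inverse together with the quadratic error estimate for the exact Newton step.
- Nocedal and Wright [6, Section 7.1] sketch why $\|F(x^k)\|$ decreases, using a bound on the inverse and a Taylor expansion along the step. One must still keep the iterates near $x^*$ and convert residuals into weighted errors.

The majorant analysis of Ferreira and Gonçalves [3] gives explicit radii of convergence. However, it restricts $\eta_k$ by a condition number, and so does not cover the full range $t<1$.

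We multiply the iteration by $F'(x^k)$ and do not solve the resulting equation for the new error. Each of its terms can be compared directly with a weighted error. This removes the estimates of the inverse, the comparison with the exact Newton step, the expansion along the step and the constants relating the two norms. One inequality then gives all three rates of convergence.

The results are those of [2] and [5], and we claim only a simpler proof. Its ingredients also have precedents. The weighted norm and the absence of a Lipschitz condition for linear convergence come from [2]. As we recall it, the characterization of superlinear convergence in [2] uses a rearranged form of our identity (5). Using a lower bound that survives small perturbations in place of an inverse is the idea behind strong metric subregularity; see Cibulka, Dontchev and Kruger [1, Theorem 2.1]. No result from these works is assumed below.

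## 2 The general Newton method and its modification

Both methods approximate the inverse of $A=F'(x^k)$ by the iteration of Schulz [7],

$$X^{(p+1)}=X^{(p)}\bigl(2I-AX^{(p)}\bigr),\qquad p=0,1,2,\ldots \tag{2}$$

They differ in when this inner iteration stops. The first dates from 1996, and we take its description from [5]. The second was introduced in [5].

**Algorithm 1: General Newton method (GN)**

The data are $x^0$, a tolerance $\varepsilon>0$ and a matrix $C$ with $|c_{ij}|<1/n$. For each $k\ge0$, with $A=F'(x^k)$ and $C_k=C$:

*Step 1:* find $X^{(0)}$ with $I-AX^{(0)}=C$. Run (2) up to the first index $n_k\ge1$ at which every entry of $X^{(n_k)}-X^{(n_k-1)}$ has modulus less than $\varepsilon$.

*Step 2:* set $H_k=X^{(n_k)}$ and $x^{k+1}=x^k-H_kF(x^k)$.

**Algorithm 2: Modified general Newton method (MGN)**

The data are $x^0$ and integers $n_k\ge0$. For each $k\ge0$, with $A=F'(x^k)$:

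*Step 1:* take any $X^{(0)}$ for which $C_k=I-AX^{(0)}$ has norm less than $1$, and perform $n_k$ steps of (2).

*Step 2:* set $H_k=X^{(n_k)}$ and $x^{k+1}=x^k-H_kF(x^k)$.

An inner step squares the residual matrix:

$$I-AX^{(p+1)}=I-2AX^{(p)}+(AX^{(p)})^2=(I-AX^{(p)})^2 .$$

In both algorithms, therefore, $R_k=I-AH_k$ satisfies

$$R_k=C_k^{\,2^{n_k}},\qquad \|R_kv\|\le\eta_k\|v\|\ \text{ for all } v,\qquad\text{where }\ \eta_k=\|C_k\|^{2^{n_k}}. \tag{3}$$

## 3 Local convergence

Write $e^k=x^k-x^*$. The following statement contains [5, Theorem 3].

**Theorem 1** *Let the basic assumptions hold, and let $0\le t<q<1$. There is $\delta>0$ such that, if $\|x^0-x^*\|\le\delta$ and $\|C_k\|\le t$ for all $k$, then Algorithms 1 and 2 are well defined and*

$$\|e^{k+1}\|_*\le q\,\|e^k\|_*,\qquad k=0,1,2,\ldots$$

*In particular, $x^k\to x^*$ $q$-linearly in the norm $\|\cdot\|_*$.*

**Proof.** Put $\omega=(q-t)/4$. By the definition of the derivative and the continuity of $F'$ at $x^*$, there is a ball $U=\{x:\|x-x^*\|_*\le\rho\}$, $\rho>0$, on which

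$$\|F(x)-J(x-x^*)\|\le\omega\|x-x^*\|_*,\qquad \|F'(x)v-Jv\|\le\omega\|v\|_*\ \text{ for all } v. \tag{4}$$

Choose $\delta$ so that $\|x^0-x^*\|\le\delta$ implies $x^0\in U$.

Suppose that $x^k\in U$, and let $A=F'(x^k)$. By (4), $\|Av\|\ge(1-\omega)\|v\|_*$ for all $v$. In particular $A$ is nonsingular, so $X^{(0)}$ exists. The inner iterates converge because $AX^{(p)}=I-C_k^{\,2^p}\to I$, so the stopping test of Algorithm 1 is met. Thus $x^{k+1}$ is defined.

Multiplying $e^{k+1}=e^k-H_kF(x^k)$ by $A$ gives

$$Ae^{k+1}=\bigl(Ae^k-F(x^k)\bigr)+R_kF(x^k). \tag{5}$$

By (4), both $Ae^k$ and $F(x^k)$ lie within $\omega\|e^k\|_*$ of the vector $Je^k$, whose norm is $\|e^k\|_*$. So the two terms on the right of (5) have norms at most $2\omega\|e^k\|_*$ and $\eta_k(1+\omega)\|e^k\|_*$. Since $\eta_k\le t<1$,

$$(1-\omega)\|e^{k+1}\|_*\le\|Ae^{k+1}\|\le(\eta_k+3\omega)\|e^k\|_* . \tag{6}$$

Finally, $\eta_k+3\omega\le q-\omega\le q(1-\omega)$. Hence $\|e^{k+1}\|_*\le q\|e^k\|_*$ and $x^{k+1}\in U$, and induction completes the proof. $\square$

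The vector $R_kF(x^k)$ is the linear residual $A(x^{k+1}-x^k)+F(x^k)$, and (6) used only a bound on its norm. The same lines therefore prove the linear convergence theorem of [2] for all inexact Newton methods.

Moreover, the derivation of (6) is valid whenever $\eta_k\le1$ and (4) holds at the single point $x=x^k$, whatever the value of $\omega\ge0$. Letting $\omega$ decrease gives the two corollaries of [5]. Their conclusions do not depend on the norm, since all norms on $\mathbb R^n$ are equivalent.

**Corollary 1** *Under the basic assumptions, let the iterates of Algorithm 2 converge to $x^*$, with $\|C_k\|\le t<1$ and $n_k\to\infty$. Then they converge $q$-superlinearly.*

**Proof.** Fix any $\omega\in(0,\frac12]$. For all large $k$, (4) holds at $x^k$ and $\eta_k\le t^{2^{n_k}}\le\omega$. Then (6) gives $\|e^{k+1}\|_*\le8\omega\|e^k\|_*$. $\square$

For $0<\|C_k\|<1$ and $F(x^k)\ne0$, put

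$$\lambda_k=\frac{\ln\|F(x^k)\|}{\ln\|C_k\|}.$$

**Corollary 2** *In addition to the basic assumptions, let $F'$ be Lipschitz continuous at $x^*$. Let the iterates of Algorithm 2 converge to $x^*$, with $0<\|C_k\|<1$ and with $2^{n_k}\ge\lambda_k$ whenever $F(x^k)\ne0$. Then they converge $q$-quadratically.*

**Proof.** If $F(x^k)=0$ for some $k$, the sequence is eventually constant and there is nothing to prove. Otherwise $\eta_k\le\|C_k\|^{\lambda_k}=\|F(x^k)\|$ for every $k$.

The Lipschitz condition gives a constant $L$ such that the second inequality of (4) holds near $x^*$ with $\omega=L\|x-x^*\|_*$. The first then holds with the same $\omega$, by the mean value inequality for $y\mapsto F(y)-Jy$ on the segment from $x^*$ to $x$.

For large $k$ we may thus take $\omega=L\|e^k\|_*\le\frac12$. Then $\eta_k\le\|F(x^k)\|\le\frac32\|e^k\|_*$, and (6) gives

$$\|e^{k+1}\|_*\le(3+6L)\|e^k\|_*^2. \qquad\square$$

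The choice made in [5] is $n_k=[\lambda_k]$, which we read as $0$ when it is negative. It satisfies the hypothesis whichever way $\lambda_k$ is rounded, because $2^{n_k}\ge n_k+1\ge\lambda_k$.

## 4 A numerical example

An exactly computable example shows the role of the weighted norm and of the factor $\eta_k$. Take the maximum norm with its induced matrix norm, and let

$$F(x)=Jx,\qquad J=\begin{bmatrix}1&0\\0&100\end{bmatrix},\qquad C_k=C=\begin{bmatrix}0.2&0.1\\0.1&0.2\end{bmatrix}.$$

This $C$ is the matrix used in the experiments of [5], and $\|C\|=0.3$. Here $x^*=0$, and (5) becomes $Jx^{k+1}=C^{2^{n_k}}Jx^k$.

Let $a>0$ be arbitrarily small. For $x^0=(0,a)$ and $n_0=0$ we get $x^1=(10a,\,0.2a)$. The weighted error falls from $100a$ to $20a$, while the unweighted error grows tenfold. So $\|\cdot\|_*$ cannot be replaced by $\|\cdot\|$ in the inequality of Theorem 1.

For $x^0=(a,\,a/100)$, the vector $Jx^0$ is an eigenvector of $C$ with eigenvalue $0.3$, and $\|e^{k+1}\|_*=\eta_k\|e^k\|_*$ for every $k$. Taking $n_k=0$ and $t=0.3$ shows that Theorem 1 does not extend to $q<t$.
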